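# Gaussian process error bars for Haar-random quantum neural networks last for almost $d^2$ adaptive shots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Any fixed number of outputs of a Haar-random quantum neural network (QNN) approach a Gaussian process (GP), which suggests predicting them by GP regression. We determine how many measurement shots this description survives. We consider unitary Haar-random QNNs of dimension $d=2^n$, Gaussian shot noise, and a learner who chooses every input state and observable adaptively. After $N=o(d^2/n)$ shots, with high probability, the exact posterior of every Pauli output is asymptotically Gaussian. Moreover, the posterior covariance agrees with that of GP regression up to a vanishing relative error, so no estimator asymptotically beats the GP error bars. The GP mean fails sooner. It is uniformly accurate, and the QNN cannot be told apart from the GP, when $N=o(d^{3/2}/\sqrt n)$. Explicit experiments with three commuting Pauli observables show that both exponents, $2$ and $3/2$, are optimal.

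---

Gaussian process (GP) limits of neural networks are useful because they turn Bayesian inference into linear algebra [1,2]. García-Martín, Larocca and Cerezo established such a limit for Haar-random quantum neural networks (QNNs) and proposed it as a basis for regression [3]. Quantum GPs have since been developed further as learning tools [4,5].

The limit theorems of Ref. [3] concern the prior of a fixed number of outputs. The same paper shows that GP regression learns nothing from $\mathrm{poly}(\log d)$ shots, where $d$ is the Hilbert space dimension. Informative experiments are therefore large, and in active learning their settings depend on earlier outcomes. A limit theorem for the prior does not say whether the GP still describes the posterior after such an experiment.

Quantitative Gaussian approximations are available for growing families of observations fixed in advance. Meckes and Meckes gave Wasserstein bounds for linear functionals of a Haar-conjugated matrix [6], and Brennan, Bresler and Huang found total variation thresholds for subsets of entries of a Wishart matrix [7]. For adaptive measurements, lower bounds of order $d^2$, up to logarithms, are known for reconstructing a pure state from Pauli outcomes [8] and for bandit phase retrieval [9]. These concern the recovery of an entire vector, and do not resolve individual outputs at their natural scale $d^{-1/2}$.

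Here we compare the exact posterior with the GP posterior for every adaptive experiment, in the Gaussian shot-noise model of Ref. [3]. Up to logarithmic factors, the GP covariance remains correct for $d^2$ shots and the GP mean for $d^{3/2}$ shots. We then construct experiments showing that neither exponent can be raised.

## I. Gaussian process regression with adaptive measurements

Let $d=2^n$ and let $U$ be Haar random in $\mathbb U(d)$. The output of the QNN for a state $\rho$ and a traceless Hermitian observable $O$ is
$$C_{\rho,O}(U)=\mathrm{Tr}[U\rho U^\dagger O].$$
We write $\mathcal V$ for the real span of these functions. They have mean zero and covariance (cf. Lemma 1 of [3])
$$\kappa_0(C_{\rho,O},C_{\rho',O'})=\frac{\mathrm{Tr}[OO']}{d^2-1}\Big(\mathrm{Tr}[\rho\rho']-\frac1d\Big).\tag{1}$$
By *the GP* we mean the centered Gaussian process on $\mathcal V$ with this covariance.

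**Definition 1 (Adaptive experiment).** At each step $t=1,\dots,N$ the learner picks a state $\rho_t$ and a traceless observable $O_t$ with $\|O_t\|_{\rm op}\le1$. The choice may depend on all earlier outcomes and on private randomness. The learner then observes
$$y_t=f_t(U)+\xi_t,\qquad f_t=C_{\rho_t,O_t},$$
where the $\xi_t$ are independent standard Gaussians. The *record* consists of the private randomness, the settings and the outcomes.

Averaging $s$ shots of one setting gives noise of variance $1/s$, as in Ref. [3]. Note that our $N$ counts the shots of all settings together.

Given the record, GP regression predicts $g\in\mathcal V$ with variance and mean [2]
$$\kappa_N(g,g)=\min_{\beta\in\mathbb R^N}\Big\{\kappa_0\Big(g-\sum_t\beta_tf_t,\;g-\sum_t\beta_tf_t\Big)+|\beta|^2\Big\},\qquad \hat m_N(g)=\sum_t\beta_ty_t,\tag{2}$$
where the second formula uses the minimizing $\beta$. We compare these with the mean $m_N(g)$ and variance $\mathrm{Var}_N(g)$ of $g(U)$ under the exact posterior of $U$.

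## II. How long Haar-random QNNs remain GPs

Throughout, $c$ and $C$ are positive absolute constants, $n$ is sufficiently large, and
$$\varepsilon=\frac{\sqrt{n(N+d)}}{d}.$$
Table I collects the results. Full proofs are in the Supplemental Information (SI).

| Property | Holds for every experiment if | Fails for some experiment if |
|---|---|---|
| No estimator improves on the prior for a fixed output | $N\ll d$ | $N\gg d$ |
| The GP gives the law of the record and all posterior means | $N\ll d^{3/2}/\sqrt n$ | $N\gg d^{3/2}$ |
| The GP gives all posterior variances | $N\ll d^2/n$ | $N\gg d^2$ |

**Table I.** Three scales in the number of shots, as $n\to\infty$.

### A. The posterior covariance

**Theorem 1.** *Consider any adaptive experiment with $N\le cd^2/n$. With probability at least $1-d^{-20}$, the following hold simultaneously for all nonzero $g\in\mathcal V$.*

*(i) The posterior variance satisfies*
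$$(1-C\varepsilon)\,\kappa_N(g,g)\le \mathrm{Var}_N(g)\le(1+C\varepsilon)\,\kappa_N(g,g).$$

*(ii) If $g$ is a linear combination of outputs of at most $p$ Pauli observables, on any number of states, then its posterior is within $C\sqrt p\,\varepsilon$ of $\mathcal N(m_N(g),\kappa_N(g,g))$ in total variation.*

The error in (i) is relative, so the bound remains informative for outputs that have been measured very precisely. We assume nothing about the purities or overlaps of the input states. Since the statement is uniform in $g$, the test output may be chosen after seeing the data.

### B. A lower bound for every estimator

**Corollary 1.** *Consider any adaptive experiment with $N\le cd^2/n$, a fixed nonzero $g\in\mathcal V$, and any estimator $\hat g$ computed from the record. Then*
$$\mathbb E\big(\hat g-g(U)\big)^2\ \ge\ (1-C\varepsilon)\,\mathbb E\,\kappa_N(g,g)\ \ge\ (1-C\varepsilon)\frac{\kappa_0(g,g)}{1+N/d}.$$
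*If the settings are fixed in advance, GP regression has mean squared error exactly $\kappa_N(g,g)$. If $g=C_{\rho,O}$ and every measured observable satisfies $\mathrm{Tr}[OO_t]=0$, then $\kappa_N(g,g)=\kappa_0(g,g)$.*

The corollary has three consequences:

- The impossibility of learning in Theorem 5 of Ref. [3] extends, in mean squared error, to all adaptive learners with $o(d)$ shots in total. This is tight, since one can measure the target directly.
- For a fixed design and target, GP regression is asymptotically Bayes optimal up to $o(d^2/n)$ shots.
- In the same range, measuring other Pauli observables does not help to predict an unmeasured one, however the input states are chosen.

### C. The posterior mean

Theorem 1 centers its Gaussians at the true posterior mean. Replacing this by the GP mean requires a smaller experiment. Let $P_{\rm QNN}$ be the law of the record, and let $P_{\rm GP}$ be its law when the same learner measures a sample of the GP.

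**Theorem 2.** *For every adaptive experiment with $N\le cd^2/n$,*
$$\mathbb E\sup_{0\ne g\in\mathcal V}\frac{(m_N(g)-\hat m_N(g))^2}{\kappa_N(g,g)}\;+\;D_{\rm KL}(P_{\rm QNN}\|P_{\rm GP})\ \le\ C\,\frac{nN(N+d)}{d^3}.$$

### D. Both exponents are optimal

The GP treats the Pauli observables $Z_1$, $Z_2$ and $Z_1Z_2$ as independent. Conjugation by $U$, however, preserves the fact that the third is the product of the first two.

**Theorem 3.** *There are nonadaptive experiments, using only pure inputs and the observables $Z_1$ and $Z_2$, with the following properties.*

*(a) If $d^{3/2}\ll N\le d^2$, then from $N$ shots one can compute a pure state $\chi$ such that*
$$C_{\chi,Z_1Z_2}(U)=(1+o_P(1))\,\frac{N}{16d^2}.$$
*With $d$ further shots of $Z_1Z_2$ on $\chi$, the total variation distance between $P_{\rm QNN}$ and $P_{\rm GP}$ tends to $1$.*

*(b) For every integer $k\ge1$, from $8kd^2$ shots one can estimate $C_{|0\rangle\langle0|,Z_1Z_2}(U)$ with mean squared error at most $\frac{2}{kd}+\frac3{d^2}$.*

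Here $o_P(1)$ tends to zero in probability. In both cases GP regression predicts $\mathcal N(0,\frac1{d+1})$. In (a) it misses by order $N/d^{3/2}$ standard deviations, and in (b) it overstates the attainable error by a large factor once $k$ is large. Part (a) also implies that the rate $\varepsilon$ in Theorem 1(i) is optimal up to $\sqrt n$ when $N\gg d^{3/2}$ (SI E).

## III. Discussion and Outlook

Between $d^{3/2}$ and $d^2/n$ shots, the posterior of each Pauli output is Gaussian and has the width that GP regression predicts. Yet for a test state computed from the data, it can be centered many standard deviations away from the GP prediction. This matters for methods such as Bayesian optimization, which evaluate the model at data-dependent points.

Our thresholds leave gaps of $\sqrt n$ and $n$. We have also treated only the unitary group and Gaussian noise. Extensions to the orthogonal group and to binary measurement outcomes are not proved here.

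## IV. Methods

### Sketch of the proof

The posterior is a Gibbs measure on $\mathbb{SU}(d)$, whose Ricci curvature is $d/2$. At the true $U$, the indefinite part of the log-likelihood Hessian is a matrix martingale of norm $O(\sqrt{nN})$, whatever the learner does. The true $U$ is distributed as a posterior sample. So for $N\le cd^2/n$ the posterior is positively curved outside a set of tiny mass.

This alone does not give concentration, because the posterior could consist of several well-separated pieces. We exclude this by following the largest nearly isolated piece through the experiment. After one shot, every such piece is essentially contained in the previous largest one, whose mass does not grow in expectation. The result is a Poincaré inequality for the posterior. Integration by parts then reproduces Eq. (2), and the Poincaré inequality controls the remainder.

The inequality is of Brascamp–Lieb type [10,11], in the weak form of Röckner and Wang [12]. Using the martingale property of posterior masses to study isoperimetry is the idea of Eldan's stochastic localization [13], which was combined with weak Poincaré inequalities in Ref. [14]. Those works transfer information from localized measures back to the initial one, whereas we propagate it forward. Choosing a largest sparse cut is a device from expander decompositions [15].

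## References

[1] R. M. Neal, *Bayesian Learning for Neural Networks* (Springer, 1996).

[2] C. E. Rasmussen and C. K. I. Williams, *Gaussian Processes for Machine Learning* (MIT Press, 2006).

[3] D. García-Martín, M. Larocca and M. Cerezo, Quantum neural networks form Gaussian processes, arXiv:2305.09957.

[4] J. Jäger et al., Provable and scalable quantum Gaussian processes for quantum learning, arXiv:2605.00099.

[5] J. Jäger et al., Quantum Gaussian processes for prediction of channel observations, arXiv:2608.19306.

[6] E. S. Meckes and M. W. Meckes, Random matrices with prescribed eigenvalues and expectation values for random quantum states, arXiv:1711.02710.

[7] M. Brennan, G. Bresler and B. Huang, De Finetti-style results for Wishart matrices, arXiv:2103.14011.

[8] S. T. Flammia, D. Gross, Y.-K. Liu and J. Eisert, New J. Phys. **14**, 095022 (2012).

[9] T. Lattimore and B. Hao, Bandit phase retrieval, NeurIPS (2021).

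[10] H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976).

[11] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators* (Springer, 2014).

[12] M. Röckner and F.-Y. Wang, J. Funct. Anal. **185**, 564 (2001).

[13] R. Eldan, Geom. Funct. Anal. **23**, 532 (2013).

[14] B. Huang, S. Mohanty, A. Rajaraman and D. X. Wu, Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses, STOC (2025).

[15] D. A. Spielman and S.-H. Teng, SIAM J. Comput. **40**, 981 (2011).

[16] G. W. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices* (Cambridge, 2010), Appendix F.

[17] R. Ahlswede and A. Winter, IEEE Trans. Inf. Theory **48**, 569 (2002).

[18] I. Nourdin and G. Peccati, *Normal Approximations with Malliavin Calculus* (Cambridge, 2012), Section 3.3.

---

# Supplemental Information

In Sections A–D we assume $1\le N\le cd^2/n$. The constants $C$, and those implicit in $O(\cdot)$, do not depend on $c$, which is chosen last.

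## A. Preliminaries

**Geometry.** Outputs ignore the global phase, so we take $U\in\mathbb{SU}(d)$. We write $\langle X,Y\rangle=\mathrm{Tr}[X^\dagger Y]$, and $\|\cdot\|$ for the Hilbert–Schmidt norm. With the metric $X\cdot Y=\mathrm{Re}\langle X,Y\rangle$, the group has Ricci curvature $d/2$ [16]. In particular, the Haar measure satisfies $\mathrm{Var}\,\varphi\le\frac2d\mathbb E\|\nabla\varphi\|^2$ [11].

Let $\{T_\alpha\}$ be an orthonormal basis of $\mathfrak{su}(d)$, let $\partial_\alpha$ be the derivative along $UT_\alpha$, and let $\Delta=\sum_\alpha\partial_\alpha^2$. The completeness relation
$$\sum_\alpha T_\alpha^\dagger XT_\alpha=\mathrm{Tr}[X]\,I-X/d\tag{3}$$
gives $\Delta U=-(d-\frac1d)U$, and $\Delta g=-2d\,g$ for $g\in\mathcal V$.

**Outputs as quadratic forms.** Every $g\in\mathcal V$ can be written as $g(U)=\langle U,AU\rangle$, where $AX=\sum_jO_jX\zeta_j$ with $O_j,\zeta_j$ traceless and Hermitian. The map $A$ is self-adjoint on $\mathbb C^{d\times d}$, and Eq. (1) reads $\kappa_0(g,g)=\|A\|^2/(d^2-1)$.

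Let $\pi$ be the orthogonal projection onto $\mathfrak{su}(d)$. Then $\nabla g=2U\pi(U^\dagger AU)$. Differentiating this matrix along a tangent vector $v$ gives
$$\|\nabla g\|\le2\|AU\|,\qquad \|\mathrm{Hess}\,g\;v\|\le\|D_v\nabla g\|\le2\|Av\|+4\|AU\|\,\|v\|.\tag{4}$$

We call $f\in\mathcal V$ *elementary* if $AX=OX\zeta$ with $\|O\|_{\rm op}\le1$ and $\|\zeta\|\le1$. In that case $\|\nabla f\|\le2$ and $\|D_v\nabla f\|\le6\|v\|$. Each $f_t$ is elementary, with $\zeta=\rho_t-I/d$, and we denote its map by $A_t$.

Also $|f_t|\le1$ and $\kappa_0(f_t,f_t)\le1/d$. The triangle and Cauchy–Schwarz inequalities applied to Eq. (2) therefore yield
$$\frac{\kappa_0(g,g)}{1+t/d}\le\kappa_t(g,g)\le\kappa_0(g,g).\tag{5}$$

**The posterior.** Put $r_s(U)=y_s-f_s(U)$. For any adaptive experiment, the posterior $\mu_t$ after $t$ shots has density proportional to $e^{-H_t}$, where $H_t=\frac12\sum_{s\le t}r_s^2$. We write $\mathrm E_t$ for integration against $\mu_t$ with the record held fixed, and $\mathbb E$ for the expectation over the whole experiment. Define
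$$\Xi_t(U)=\sum_{s\le t}r_s(U)A_s,\qquad \Lambda_t(U)=\|\Xi_t(U)\|_{\rm op}+\|\Xi_t(U)U\|,\qquad b_t=-\nabla H_t=\sum_{s\le t}r_s\nabla f_s.$$
By Eq. (4),
$$\|b_t\|\le2\Lambda_t,\qquad\Big\|\sum_{s\le t}r_sD_v\nabla f_s\Big\|\le4\Lambda_t\|v\|.\tag{6}$$
The operator $L_t=\Delta+b_t\cdot\nabla$ satisfies $\mathrm E_t[\varphi L_t\psi]=-\mathrm E_t[\nabla\varphi\cdot\nabla\psi]$.

## B. A Poincaré inequality for the posterior

Let $K=C_0d\varepsilon$, with $C_0$ a large absolute constant. We take $c$ small enough that $16K\le d$.

**Supplemental Proposition 1.** *With probability at least $1-d^{-20}$, the following hold. All $|y_t|\le\ln d$, and $\mathrm E_N(\Lambda_N-K)_+^2\le d^{-40}$. Moreover, whenever a smooth function $\varphi$ has gradient $\nabla\varphi=u+\sum_tc_t\nabla f_t$, for a vector field $u$ and functions $c_t$,*
$$\mathrm{Var}_N(\varphi)\le\mathrm E_N\Big[\frac{16}{d}\|u\|^2+4\sum_tc_t^2\Big]+d^{-40}\|\varphi\|_\infty^2.\tag{7}$$

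The proof uses three lemmas. Set $\delta=d^{-70}$ and $w_t=4(\Lambda_t-K)_+$. Let $\mathcal G_t$ be the event that $|y_s|\le\frac14\ln d$ and $\mathrm E_sw_s^2\le\delta^{14}$ for all $s\le t$.

**Supplemental Lemma 1.** *We have $\mathbb P(\mathcal G_N)\ge1-d^{-21}$. On $\mathcal G_t$, the density of $\mu_t$ with respect to $\mu_{t-1}$ lies in $[1/d,d]$.*

*Proof.* At the true $U$ we have $\Xi_t=\sum_{s\le t}\xi_sA_s$, where each $A_s$ is a self-adjoint contraction chosen before $\xi_s$. As in [17], the Golden–Thompson inequality gives, for real $\lambda$,
$$\mathbb E\,\mathrm{Tr}\,e^{\lambda\Xi_s}\le e^{\lambda^2/2}\,\mathbb E\,\mathrm{Tr}\,e^{\lambda\Xi_{s-1}}.$$
Conditionally on $U$, the same argument applies to the Hermitian dilations of the vectors $A_sU$. Hence
$$\mathbb P(\Lambda_t(U)>2x)\le8d^2e^{-x^2/2N}.$$
For large $C_0$ this gives $\mathbb E\,w_t(U)^2\le d^{-1100}$. Since $\mathbb E\,w_t(U)^2=\mathbb E\,\mathrm E_tw_t^2$, Markov's inequality and a union bound control all the $\mathrm E_tw_t^2$. The bounds on $|y_s|\le1+|\xi_s|$ fail with superpolynomially small probability.

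Finally, on $\mathcal G_t$ the function $y_tf_t-f_t^2/2$ oscillates by at most $2|y_t|+\frac12\le\ln d$. ∎

By Eq. (6) and $16K\le d$,
$$\mathrm{Ric}+\mathrm{Hess}\,H_t\ \ge\ J_t-w_t,\qquad J_t=\frac d4+\sum_{s\le t}\nabla f_s\otimes\nabla f_s.\tag{8}$$
Define $\mathcal D_t(\varphi)=\mathrm E_t[\nabla\varphi\cdot J_t^{-1}\nabla\varphi]$.

**Supplemental Lemma 2.** *On $\mathcal G_t$, for every Lipschitz $\varphi$ with $|\varphi|\le1$ there is a Lipschitz $\tilde\varphi$ with*
$$|\tilde\varphi|\le1,\qquad \mathrm E_t\|\nabla\tilde\varphi\|^2\le\delta^6,\qquad \mathrm E_t(\varphi-\tilde\varphi)^2\le2\mathcal D_t(\varphi)+\delta^2.$$

*Proof.* We drop the index $t$. Put $\theta=\delta^6$, $\psi=(\theta-L)^{-1}\varphi$ and $\tilde\varphi=\theta\psi$, which is Lipschitz by elliptic regularity. The first bound is the maximum principle. The second follows from the spectral theorem, since $\theta^2\lambda/(\theta+\lambda)^2\le\theta$ for $\lambda\geq0$.

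For the third bound we may assume, by approximation, that $\varphi$ is smooth. Note that $\varphi-\tilde\varphi=-L\psi$. Let
$$a^2=\mathrm E(L\psi)^2,\qquad h^2=\mathrm E\|\mathrm{Hess}\,\psi\|^2,\qquad Q=\mathrm E[\nabla\psi\cdot J\nabla\psi].$$
The integrated Bochner formula [11] states that $a^2=h^2+\mathrm E(\mathrm{Ric}+\mathrm{Hess}\,H)(\nabla\psi,\nabla\psi)$. With Eq. (8), it gives
$$h^2+Q\le a^2+\mathrm E[w\|\nabla\psi\|^2].$$
Integration by parts gives
$$\mathrm E\|\nabla\psi\|^4=-\mathrm E\big[\psi\big(\|\nabla\psi\|^2L\psi+2\,\mathrm{Hess}\,\psi(\nabla\psi,\nabla\psi)\big)\big].$$
As $|\psi|\le1/\theta$, it follows that $(\mathrm E\|\nabla\psi\|^4)^{1/2}\le(a+2h)/\theta$. Thus
$$\mathrm E[w\|\nabla\psi\|^2]\le\delta(a+2h)\le a^2+h^2+2\delta^2,$$
and so $Q\le2a^2+2\delta^2$. Finally,
$$a^2\le a^2+\theta\,\mathrm E\|\nabla\psi\|^2=\mathrm E[\nabla\varphi\cdot\nabla\psi]\le\mathcal D(\varphi)+\frac Q4\le\mathcal D(\varphi)+\frac{a^2+\delta^2}2 .$$
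Rearranging proves the claim. ∎

We now measure how much of the posterior is nearly disconnected from the rest. For Lipschitz $\varphi$ with values in $[0,1]$, define its defect and balance by
$$\mathrm{def}_t(\varphi)=\mathrm E_t\|\nabla\varphi\|^2+\mu_t(0<\varphi<1),\qquad \mathrm{bal}_t(\varphi)=\min\{\mathrm E_t\varphi,\,1-\mathrm E_t\varphi\}.$$
Both are unchanged by $\varphi\mapsto1-\varphi$, and the defect is subadditive under pointwise maxima. Set
$$\Psi_t=\sup\{\mathrm{bal}_t(\varphi):\mathrm{def}_t(\varphi)<\delta\}.$$
This is a lower semicontinuous function of the posterior density in the uniform norm, and hence measurable.

We use the following *rounding* of a function $\tilde\varphi$ from Supplemental Lemma 2. For any real $x$ there is a $\chi$ with
$$\mathrm{def}_t(\chi)<\delta,\qquad \chi=0\text{ on }\{\tilde\varphi\le x\},\qquad \chi=1\text{ on }\{\tilde\varphi\ge x+\delta\}.\tag{9}$$
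To construct it, cut $[x,x+\delta]$ into $2/\delta$ equal intervals. The interior of one of them contains $\tilde\varphi$ with probability at most $\delta/2$. Compose $\tilde\varphi$ with the linear ramp across that interval. The result has $\mathrm E_t\|\nabla\chi\|^2\le4\delta^2<\delta/2$.

On $\mathcal G_t$, rounding shows that every Lipschitz $\varphi$ with values in $[0,1]$ satisfies
$$\mathrm{bal}_t(\varphi)\le\Psi_t+C(\mathrm{def}_t(\varphi)+\delta).\tag{10}$$
Indeed, take $x=1/2$. Then $\chi=\varphi$ except where $0<\varphi<1$ or $|\varphi-\tilde\varphi|\ge1/3$. By Supplemental Lemma 2 and $\mathcal D_t\le\frac4d\mathrm{def}_t$, this set has mass at most $C(\mathrm{def}_t(\varphi)+\delta)$.

**Supplemental Lemma 3.** *With probability at least $1-d^{-20}$, the event $\mathcal G_N$ holds and $\Psi_N\le d^{-41}$.*

*Proof.* Let $p_t=\min\{\Psi_t,\frac18\}\mathbf 1_{\mathcal G_t}$. We claim that
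$$\mathbb E[p_{t+1}\mid\text{record up to }t]\le p_t+Cd^2\delta.\tag{11}$$
Fix the record up to time $t$. The claim is immediate unless $\mathcal G_t$ holds and $\Psi_t<1/8$. In that case choose $\varphi_0$ with $\mathrm{def}_t(\varphi_0)<\delta$ and $\Psi_t-\delta\le\mathrm E_t\varphi_0\le\Psi_t$. This choice does not depend on $y_{t+1}$.

Suppose that $\mathcal G_{t+1}$ holds, and take any $\varphi$ with $\mathrm{def}_{t+1}(\varphi)<\delta$. By Supplemental Lemma 1, $\mathrm{def}_t(\varphi)\le d\delta$. After replacing $\varphi$ by $1-\varphi$ if necessary, Eq. (10) gives $\mathrm E_t\varphi\le\Psi_t+Cd\delta$.

Under $\mu_t$, the function $\max\{\varphi,\varphi_0\}$ thus has mean less than $1/2$ and defect at most $(d+1)\delta$. By Eq. (10) again, its mean is at most $\Psi_t+Cd\delta$. Subtracting $\mathrm E_t\varphi_0$ gives $\mathrm E_t(\varphi-\varphi_0)_+\le Cd\delta$. Changing measure once more,
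$$\mathrm{bal}_{t+1}(\varphi)\le\mathrm E_{t+1}\varphi\le\mathrm E_{t+1}\varphi_0+Cd^2\delta.$$
The right side does not involve $\varphi$, so it bounds $p_{t+1}$. By the tower property, the conditional expectation of $\mathrm E_{t+1}\varphi_0$ is $\mathrm E_t\varphi_0\le p_t$. This proves Eq. (11).

At time zero, the Haar Poincaré inequality gives
$$\mathrm E_0\varphi\,(1-\mathrm E_0\varphi)=\mathrm{Var}_0\varphi+\mathrm E_0[\varphi(1-\varphi)]\le\mathrm{def}_0(\varphi),$$
so $\Psi_0\le2\delta$. Therefore $\mathbb Ep_N\le Cd^4\delta=Cd^{-66}$. Markov's inequality and Supplemental Lemma 1 finish the proof. ∎

*Proof of Supplemental Proposition 1.* Work on the event of Supplemental Lemma 3, and scale $\varphi$ so that $|\varphi|\le1$. Let $x$ be a median of $\tilde\varphi$. The rounding in Eq. (9) has mean at most $1/2$, so $\mu_N(\tilde\varphi\ge x+\delta)\le\Psi_N$. The lower tail is bounded in the same way. Hence $\mathrm E_N(\tilde\varphi-x)^2\le\delta^2+8\Psi_N$, and
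$$\mathrm{Var}_N(\varphi)\le4\mathcal D_N(\varphi)+4\delta^2+16\Psi_N\le4\mathcal D_N(\varphi)+d^{-40}.$$
By Cauchy–Schwarz, $\nabla\varphi\cdot J_N^{-1}\nabla\varphi\le\frac4d\|u\|^2+\sum_tc_t^2$. This gives Eq. (7). ∎

## C. Proof of Theorem 1 and Corollary 1

Fix a record satisfying Supplemental Proposition 1, and drop the index $N$ from $\mathrm E$, $\mathrm{Var}$, $L$, $b$ and $\Lambda$. Define
$$\Gamma(g,h)=\frac{\nabla g\cdot\nabla h}{2d},\qquad\mathcal E(g,h)=\mathrm E\,\Gamma(g,h).$$

In Steps 1–3, $h\in\mathcal V$ is normalized so that its map $A$ has $\|A\|^2=d$. Every function to which we apply Eq. (7) is then bounded by $d^4$, so the last term of Eq. (7) is absorbed by the stated bounds. Likewise, factors of $\Lambda$ inside expectations can be replaced by $O(K)$, because $\mathrm E(\Lambda-K)_+^2\le d^{-40}$.

**Step 1: Second moments.** For any matrix $B$ with $\|B\|=1$ and any elementary $f$, we claim that
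$$\mathrm E|\langle B,U\rangle|^2\le\frac Cd,\qquad \mathrm E|\langle B,\nabla f\rangle|^2\le\frac Cd,\qquad \mathrm E|\langle B,b\rangle|^2\le\frac{CK^2}d.$$
The map $U\mapsto e^{2\pi i/d}U$ preserves the posterior and multiplies each of these three inner products by $e^{2\pi i/d}$. So they have mean zero, and it suffices to apply Eq. (7) to their real and imaginary parts.

The first two have bounded gradients. For the third,
$$D_vb=\sum_tr_tD_v\nabla f_t-\sum_t(\nabla f_t\cdot v)\nabla f_t.$$
We may therefore take $\|u\|\le4\Lambda$ and $|c_t|\le|\langle B,\nabla f_t\rangle|$. The second bound gives $\mathrm E\sum_tc_t^2\le CN/d\le CK^2/d$, which proves the claim.

For any matrix $X$ we have $\|AX\|^2=\sum_B|\langle AB,X\rangle|^2$, where $B$ runs over an orthonormal basis. Hence
$$\mathrm E\|AU\|^2\le C,\qquad\mathrm E\|A\nabla f\|^2\le C,\qquad\mathrm E\|Ab\|^2\le CK^2.\tag{12}$$
Together with Eqs. (4) and (6), this gives
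$$\mathrm E\|\nabla h\|^2\le C,\qquad\mathrm E\|\mathrm{Hess}\,h\,\nabla f\|^2\le C,\qquad\mathrm E\|\mathrm{Hess}\,h\;b\|^2\le CK^2.\tag{13}$$
In particular $\mathrm{Var}\,h\le C/d$. From $\mathrm ELh=0$ we get $2d\,\mathrm Eh=\mathrm E[b\cdot\nabla h]=O(K)$. Thus $\mathrm Eh^2\le C$.

**Step 2: The form $\mathcal E$ is close to the prior covariance.** Since $LU=-(d-\frac1d)U+b$, every smooth matrix-valued function $\Phi$ satisfies
$$\Big(d-\frac1d\Big)\mathrm E\langle U,\Phi\rangle=\mathrm E\langle b,\Phi\rangle+\sum_\alpha\mathrm E\langle UT_\alpha,\partial_\alpha\Phi\rangle.\tag{14}$$

First take $\Phi=A^2U$. The matrices $UT_\alpha$ and $U/\sqrt d$ form an orthonormal basis of $\mathbb C^{d\times d}$, so the last sum equals $d-\mathrm E\|AU\|^2/d$. By Eq. (12), $\mathrm E\langle Ab,AU\rangle=O(K)$. Hence $\mathrm E\|AU\|^2=1+O(\varepsilon)$.

Next put $M_j=U^\dagger O_jU$ and $a=U^\dagger AU=\sum_jM_j\zeta_j$, so that $\mathrm{Tr}\,a=h$. For $\Phi=Ua^2$ we find
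$$U^\dagger\partial_\alpha\Phi=\sum_jM_jT_\alpha\zeta_ja-aT_\alpha a+\sum_jaM_jT_\alpha\zeta_j.$$
Using Eq. (3) and $\mathrm{Tr}M_j=\mathrm{Tr}\,\zeta_j=0$,
$$\sum_\alpha\langle UT_\alpha,\partial_\alpha\Phi\rangle=-h^2-\mathrm{Tr}[a^2]/d.$$
Also $|\langle b,\Phi\rangle|\le2\Lambda\|AU\|^2$. So Eq. (14) gives $d\,\mathrm E\,\mathrm{Tr}[a^2]=-\mathrm Eh^2+O(K)=O(K)$.

Because $\mathrm{Tr}\,a$ is real,
$$\|\nabla h\|^2=\|a-a^\dagger\|^2=2\|AU\|^2-2\,\mathrm{Re}\,\mathrm{Tr}[a^2].$$
Its mean is therefore $2+O(\varepsilon)$. By homogeneity,
$$\mathcal E(h,h)=(1+O(\varepsilon))\,\kappa_0(h,h)\qquad\text{for all }h\in\mathcal V.\tag{15}$$

**Step 3: The remainder.** For elementary $f$ we have $2d\,\nabla\Gamma(f,h)=\mathrm{Hess}f\,\nabla h+\mathrm{Hess}\,h\,\nabla f$. Eqs. (7) and (13) give $\mathrm{Var}\,\Gamma(f,h)\le C/d^3$.

Now let $\gamma_t=\Gamma(f_t,h)-\mathcal E(f_t,h)$ and $R_h=\sum_tr_t\gamma_t$. Then
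$$\nabla R_h=\frac1{2d}\Big(\sum_tr_t\,\mathrm{Hess}f_t\,\nabla h+\mathrm{Hess}\,h\;b\Big)-\sum_t\gamma_t\nabla f_t.$$
Apply Eq. (7) with $c_t=-\gamma_t$. By Eqs. (6) and (13), $\mathrm{Var}\,R_h\le C(K^2+N)/d^3$. Removing the normalization with Eq. (15), every $h\in\mathcal V$ satisfies
$$\mathrm{Var}\,\Gamma(f,h)\le\frac{C}{d^2}\,\mathcal E(h,h),\qquad\mathrm{Var}\,R_h\le C\varepsilon^2\,\mathcal E(h,h).\tag{16}$$

**Step 4: The variance.** Given $g\ne0$, solve the minimization in Eq. (2) with $\mathcal E$ in place of $\kappa_0$. Call the minimum $\sigma^2$ and the minimizer $\beta$, and put $h=g-\sum_t\beta_tf_t$. Stationarity and Eq. (15) give
$$\beta_t=\mathcal E(f_t,h),\qquad\mathcal E(h,h)\le\sigma^2=\mathcal E(g,h),\qquad\sigma^2=(1+O(\varepsilon))\,\kappa_N(g,g).$$
Since $\Delta h=-2dh$,
$$\frac{Lh}{2d}=-h+\sum_tr_t\Gamma(f_t,h)=-g+\sum_t\beta_ty_t+R_h.$$
The sum $\sum_t\beta_ty_t$ does not depend on $U$. Integrating by parts, we obtain for every $C^1$ function $\psi$
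$$\mathrm{Cov}(g,\psi(g))=\mathrm E[\Gamma(g,h)\psi'(g)]+\mathrm{Cov}(R_h,\psi(g)).\tag{17}$$
With $\psi(x)=x$, Eq. (16) gives $|\mathrm{Var}\,g-\sigma^2|\le C\varepsilon\sigma\sqrt{\mathrm{Var}\,g}$. This proves part (i).

**Step 5: Gaussianity.** Write $g=\sum_{j\le p}\mathrm{Tr}[U^\dagger P_jU\zeta_j]$ with distinct Pauli strings $P_j$ and traceless $\zeta_j$, scaled so that $\sum_j\|\zeta_j\|^2=1$. Then $\kappa_0(g,g)\ge1/d$, so Eq. (5) gives $\sigma^{-2}\le C(N+d)$.

Moreover, $g$ is a combination of elementary functions with nonnegative coefficients summing to at most $\sqrt p$. By Eq. (16),
$$\mathrm{Var}\,\Gamma(g,h)\le Cp\,\sigma^2/d^2\le Cp\,\varepsilon^2\sigma^4.$$
Let $W=(g-\mathrm Eg)/\sigma$. Stein's lemma [18] bounds the total variation distance between $W$ and $\mathcal N(0,1)$ by the supremum of $|\mathrm E[\psi'(W)-W\psi(W)]|$ over $C^1$ functions with $|\psi|,|\psi'|\le2$. By Eqs. (16) and (17), this is at most $C\sqrt p\,\varepsilon$. Replacing $\sigma^2$ by $\kappa_N(g,g)$ costs a further $O(\varepsilon)$. This proves part (ii). ∎

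*Proof of Corollary 1.* Given the record, any estimator has mean squared error at least $\mathrm{Var}_N(g)$. Apply Theorem 1(i). By Eq. (5), the exceptional event contributes at most a fraction $d^{-19}$ of $\mathbb E\kappa_N(g,g)$. This proves the first inequality, and Eq. (5) gives the second.

For fixed settings, the expression minimized in Eq. (2) is exactly the mean squared error of $\sum_t\beta_ty_t$. Finally, if $\kappa_0(g,f_t)=0$ for all $t$, the minimizer is $\beta=0$. ∎

## D. Proof of Theorem 2

For a linear functional $D$ on $\mathcal V$, let $|D|_t^2=\sup_gD(g)^2/\kappa_t(g,g)$. We track $D_t=m_t-\hat m_t$, starting from $D_0=0$.

Condition on the record up to time $t-1$, and abbreviate
$$f=f_t,\qquad\kappa=\kappa_{t-1},\qquad\hat v=\kappa(f,f)\le1/d,\qquad z=y_t-m_{t-1}(f).$$
The GP update is $\hat m_t(g)=\hat m_{t-1}(g)+\kappa(g,f)(y_t-\hat m_{t-1}(f))/(1+\hat v)$. Therefore $D_t=D'+S_t$, where
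$$D'(g)=D_{t-1}(g)-\frac{\kappa(g,f)D_{t-1}(f)}{1+\hat v},\qquad S_t(g)=m_t(g)-m_{t-1}(g)-\frac{\kappa(g,f)z}{1+\hat v}.$$
Here $D'$ is determined by the past, and $S_t$ has conditional mean zero.

In coordinates where $\kappa$ is the identity, $\kappa_t=(I+ff^T)^{-1}$ and $D'=(I+ff^T)^{-1}D_{t-1}$. Hence
$$|D'|_t^2=|D_{t-1}|_{t-1}^2-\frac{D_{t-1}(f)^2}{1+\hat v},\qquad|S_t|_t^2\le2|S_t|_{t-1}^2.$$
Taking expectations and summing over $t$,
$$\mathbb E|D_N|_N^2+\frac12\sum_t\mathbb E\,D_{t-1}(f_t)^2\le2\sum_t\mathbb E|S_t|_{t-1}^2.\tag{18}$$

To bound $S_t$, suppose first that Supplemental Proposition 1, and hence Theorem 1, holds at time $t-1$. (At time zero, the statements we need hold for the Haar measure.) Let $x=f-m_{t-1}(f)$, so that $|x|\le2$. Applying Eq. (7) to $x$ and to $x^2$ gives
$$v:=\mathrm E_{t-1}x^2\le C/d,\qquad\mathrm E_{t-1}x^4\le C/d^2.$$
The density of $\mu_t$ with respect to $\mu_{t-1}$ is
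$$\ell=\frac{e^{zx-x^2/2}}{\mathrm E_{t-1}e^{zx-x^2/2}}=1+zx+O\big(e^{C|z|}(x^2+v)\big),$$
where we used that the denominator is at least $e^{-2}$ by Jensen's inequality.

Now $m_t(g)-m_{t-1}(g)=\mathrm{Cov}_{t-1}(g,\ell)$. By Theorem 1(i) and polarization, $|\mathrm{Cov}_{t-1}(g,f)-\kappa(g,f)|\le C\varepsilon\sqrt{\kappa(g,g)\hat v}$. Combining these facts,
$$|S_t|_{t-1}\le Ce^{C|z|}\Big(\frac{\varepsilon}{\sqrt d}+\frac1d\Big)\le Ce^{C|z|}\frac{\varepsilon}{\sqrt d}.$$

On the exceptional event, of probability at most $d^{-20}$, we use $\|g\|_\infty\le d^2\sqrt{\kappa_0(g,g)}\le d^3\sqrt{\kappa(g,g)}$. This gives $|S_t|_{t-1}\le2d^3+|z|$. Since $|z|\le2+|\xi_t|$, we conclude that $\mathbb E|S_t|_{t-1}^2\le C\varepsilon^2/d$. So the right side of Eq. (18) is at most $CN\varepsilon^2/d$, which is the claimed bound on the means.

For the relative entropy, the conditional law of $y_t$ is the mixture $q=\mathrm E_{t-1}\,\mathcal N(f,1)$ under the QNN, and $\hat q=\mathcal N(\hat m_{t-1}(f),1+\hat v)$ under the GP. Let $q_0=\mathcal N(m_{t-1}(f),1)$. With $x'$ an independent copy of $x$,
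$$D_{\rm KL}(q\|q_0)\le\chi^2(q\|q_0)=\mathrm E\,e^{xx'}-1\le Cv^2.$$
In addition,
$$\int q\ln\frac{q_0}{\hat q}=\frac12\Big[\ln(1+\hat v)-\frac{\hat v(1+v)}{1+\hat v}+\frac{D_{t-1}(f)^2}{1+\hat v}\Big]\le\frac{\hat v^2+D_{t-1}(f)^2}2.$$
These two quantities add up to $D_{\rm KL}(q\|\hat q)$. We have $\mathbb Ev^2\le C/d^2\le C\varepsilon^2/d$. The chain rule and Eq. (18) now give $D_{\rm KL}(P_{\rm QNN}\|P_{\rm GP})\le CN\varepsilon^2/d$. ∎

## E. Proof of Theorem 3

Let $M_1=U^\dagger Z_1U$, $M_2=U^\dagger Z_2U$ and $M_3=M_1M_2$. Put $u_0=|0\rangle$ and $u_i=M_i|0\rangle$.

For $j\ne0$, measure $Z_i$ with $s$ shots on each of the states $(|0\rangle\pm|j\rangle)/\sqrt2$. Half the difference of the two averages equals $\mathrm{Re}\langle j|u_i\rangle$ plus independent noise $\mathcal N(0,\frac1{2s})$. Relative phases $\pm\sqrt{-1}$ give the imaginary part in the same way.

**Part (a).** Take $s=d$ and $m=\lfloor N/4d\rfloor$, so that $\sqrt d\ll m\le d/4$. Estimate $\mathrm{Re}\langle j|u_1\rangle$ for $1\le j\le m$, and $\mathrm{Re}\langle j|u_2\rangle$ for $m<j\le2m$. Let $\eta$ be the vector with these estimates as coordinates and zeros elsewhere, and set $|\chi\rangle=\eta/\|\eta\|$.

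The off-diagonal entries of the Gram matrix of $u_0,\dots,u_3$ are outputs $\langle0|M_i|0\rangle$, so they are $O_P(d^{-1/2})$. The span $\mathcal W$ of these vectors is almost surely four-dimensional. It is invariant under $M_3$, which exchanges $u_0\leftrightarrow u_3$ and $u_1\leftrightarrow u_2$.

Conditionally on the $u_i$ and the noise, unitary invariance shows that $M_3$ restricted to $\mathcal W^\perp$ is a Haar-conjugated traceless involution. Under this conditioning $\chi$ is fixed. The contribution of $\mathcal W^\perp$ to $\langle\chi|M_3|\chi\rangle$ thus has mean zero and variance at most $1/(d-3)$. As $\langle\chi|u_0\rangle=0$,
$$\langle\chi|M_3|\chi\rangle=2\,\mathrm{Re}\big(\langle\chi|u_1\rangle\langle u_2|\chi\rangle\big)+O_P(d^{-1/2}).\tag{19}$$

Gram–Schmidt applied to $u_0,u_1,u_2$ produces a uniformly random orthonormal pair in $u_0^\perp$, and moves each vector by $O_P(d^{-1/2})$. So $u_1,u_2$ can be coupled, within $O_P(d^{-1/2})$ in norm, to independent vectors in $u_0^\perp$ with independent complex Gaussian entries of variance $1/d$. The law of large numbers gives
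$$\|\eta\|^2=(1+o_P(1))\frac{2m}d,\qquad\langle\eta|u_i\rangle=(1+o_P(1))\frac m{2d}\quad(i=1,2).$$
Hence Eq. (19) equals $(1+o_P(1))\,m/4d=(1+o_P(1))\,N/16d^2$.

The average of $d$ further shots of $Z_1Z_2$ on $\chi$ is therefore much larger than $d^{-1/2}$ under the QNN. Under the GP it is $O_P(d^{-1/2})$, because the outputs of $Z_1Z_2$ are independent of the earlier data. A threshold test separates the two laws.

**Part (b).** Take $s=kd$, and estimate the real and imaginary parts of all coordinates $j\ne0$ of $u_1$ and $u_2$. This uses $8(d-1)s$ shots. Call the resulting vectors $\hat u_1,\hat u_2$. The target is $\langle0|M_3|0\rangle=\langle u_1|u_2\rangle$, and we estimate it by $\mathrm{Re}\langle\hat u_1|\hat u_2\rangle$.

Given $U$, this estimator has variance at most $\frac1s+\frac d{2s^2}\le\frac2{kd}$. Its bias is $-\langle0|M_1|0\rangle\langle0|M_2|0\rangle$. By Cauchy–Schwarz, the mean squared bias is at most
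$$\mathbb E\langle0|M_1|0\rangle^4=\frac3{(d+1)(d+3)}\le\frac3{d^2}.$$
Adding the two contributions proves the claim. ∎

**Optimality of the rate in Theorem 1(i).** Let $d^{3/2}\ll N\le cd^2/n$, and consider the first $N$ shots of the experiment in (a). Suppose Theorem 1(i) held at every time $t\le N$, with the same probability, but with a uniform relative error $\varepsilon'=o(\sqrt N/d)$. The argument of Section D would then give
$$\mathbb E|D_N|_N^2\le CN\Big(\frac{\varepsilon'^2}d+\frac1{d^2}\Big)=o(N^2/d^3).$$
However, for $g=C_{\chi,Z_1Z_2}$ we have $\hat m_N(g)=0$ and $\kappa_N(g,g)=1/(d+1)$. Theorem 1 gives $m_N(g)=g(U)+O_P(d^{-1/2})$. By part (a), $|D_N|_N^2\ge(1-o_P(1))\,N^2/256d^3$, a contradiction.
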